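# How Many Directions Does AIC Acquire? Overfitting in Likelihood-based Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dimension that AIC selects for the method of likelihood acquired directions. The predictors are normal within each of $h$ populations, $h$ and the true reduction are fixed, and the number $p$ of predictors grows with $p/n\to0$. For $h\ge4$ we show that, with probability tending to one, AIC selects between $c_1p/h$ and $c_2p/h$ directions, where $c_1$ and $c_2$ are absolute positive constants. This happens even if the response is independent of the predictors. It persists when AIC's multiplier 2 is raised slightly, although every multiplier above 2 is consistent for $h=2$. For every $h$, every multiplier above 2 is consistent if the search stops at the first local minimum of the criterion.

*Key Words:* Central subspace, Free probability, Grassmann manifolds, Information criteria, Random matrices.

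## 1 Introduction

Sliced inverse regression (Li, 1991) and sliced average variance estimation (SAVE; Cook and Weisberg, 1991) estimate the central subspace $\mathcal S_{Y|X}$ of a regression of $Y$ on $X\in\mathbb R^p$ from the leading eigenvectors of one matrix. The likelihood acquired directions (LAD) of Cook and Forzani (2009) come instead from maximizing a normal likelihood for $h$ populations, or slices, over a Grassmann manifold. One attraction of a likelihood is that $d=\dim(\mathcal S_{Y|X})$ can be chosen by an information criterion. This requires fitting more than $d$ directions. The superfluous directions are not identified, so standard theory does not say how much they raise the likelihood (see Drton, 2009, on such singularities).

Results for related models suggest that little can go wrong. In regular nested models AIC overfits by a stochastically bounded amount, however many candidates there are (Shibata, 1976; Woodroofe, 1982). In eigenvalue problems a growing dimension can even make AIC consistent. Fujikoshi and Sakurai (2016) showed this for the rank of a multivariate linear model. Bai, Choi and Fujikoshi (2018) showed it for principal components, under a gap condition and with $o(p)$ candidates. For principal fitted components, a relative of LAD with constant covariance, Cook and Forzani (2008) preferred AIC on the basis of simulations. We know of no corresponding theory for LAD.

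In this article we ask how many superfluous directions AIC accepts in the LAD model when $p\to\infty$ and $p/n\to0$, with $h$ and the true reduction fixed. One superfluous direction raises twice the log likelihood by about $2p$, which to first order is exactly what AIC charges for it. Our main result is that, with four or more populations, many superfluous directions fitted together earn more per parameter than one does alone. Consequently AIC selects a dimension of exact order $p/h$, however fast $n$ grows. With two populations there is no such effect. We also show that the failure is avoided by using any multiplier above 2 and stopping at the first local minimum.

The underlying problem is to compress $h-1$ independent Gaussian symmetric matrices to a common subspace so as to retain the largest sum of squares. For subspaces of fixed dimension its first-order solution follows from free probability (Lehner, 1999; Schultz, 2005; see also Gerhold and Shalit, 2021). We prove that, for three or more matrices, the free value is exceeded at dimensions that are a small fixed fraction of the whole.

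Section 2 sets out the model. Section 3 studies the gain from superfluous directions, and Section 4 draws the consequences for choosing $d$. Section 5 discusses what remains open. Proofs are in the appendix.

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. A matrix $\beta$ is semi-orthogonal if $\beta^T\beta=I$. A *standard symmetric* matrix has independent centered normal entries on and above the diagonal, with variance 1 on it and $1/2$ off it. The semicircle law on $[-2,2]$ is $\mu_{sc}$, and "w.h.p." means with probability tending to one.

## 2 Population Results

The data are $n_y$ independent observations from $N(\mu_y,\Delta_y)$, $\Delta_y>0$, for $y=1,\dots,h$, with $h\ge2$ and $n=\sum n_y$. By Proposition 2 of Cook and Forzani (2009), a nonsingular affine transformation brings $X$ to the form $(U,V)$. Here $U\in\mathbb R^d$, and $V\sim N(0,I_{p-d})$ is independent of $(U,Y)$. All procedures below are invariant under such transformations. The case $d=0$ is allowed.

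**Condition A.** The numbers $h$ and $d$ and the distributions of $U|(Y=y)$ are fixed. As $n\to\infty$, $n_y/n\to f_y>0$ and $p/n\to0$, where $p>d$ is either fixed or tends to infinity.

Let $\tilde\Sigma$ and $\tilde\Delta_y$ be the overall and within-slice sample covariance matrices, with divisors $n$ and $n_y$. Let $\hat L_{d_0}$ be the maximized LAD log likelihood at dimension $d_0$. By Theorem 2 of Cook and Forzani (2009), $2(\hat L_{d_0}-\hat L_0)$ is the maximum over full rank $\alpha\in\mathbb R^{p\times d_0}$ of
$$\mathcal G(\alpha)=n\log|\alpha^T\tilde\Sigma\alpha|-\sum_y n_y\log|\alpha^T\tilde\Delta_y\alpha|,$$
which depends only on $\mathrm{span}(\alpha)$. Let $\mathcal K$ be the population version of $\mathcal G/n$, with weights $f_y$, and let $\mathcal K_{d_0}$ be its maximum in dimension $d_0$.

**Proposition 1.** *We have $\mathcal K_0<\dots<\mathcal K_d=\dots=\mathcal K_p$, and $\mathcal S_{Y|X}$ is the only maximizer of dimension $d$. The strict gaps are bounded away from zero uniformly in $p$. So is $\mathcal K_d-\mathcal K(\mathcal S)$, over $d$-dimensional $\mathcal S$ with $\|P_{\mathcal S}-P_{\mathcal S_{Y|X}}\|$ bounded away from zero.*

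Under Condition A the sample covariance matrices of $(U,V)$ are consistent in spectral norm. Hence $\mathcal G/n-\mathcal K\to0$ in probability, uniformly over dimensions at most $d$. So for some $c>0$, w.h.p.,
$$\hat L_{d_0+1}-\hat L_{d_0}\ge cn\qquad\text{for all }d_0<d.\tag{1}$$
Underfitting is therefore not an issue, and we turn to overfitting.

## 3 The Gain from Superfluous Directions

### 3.1 A Gaussian approximation

Put $q=p-d$, $k=h-1$ and $r=k(d+1)-d$. Apart from a constant, the LAD model of dimension $d_0$ has
$$g(d_0)=kd_0+d_0(p-d_0)+kd_0(d_0+1)/2$$
parameters. Fitting $j$ superfluous directions yields the gain $\Lambda_j=2(\hat L_{d+j}-\hat L_d)$ and adds
$$\nu_j=g(d+j)-g(d)=j(q-j)+kj(j+1)/2+rj$$
parameters.

Let $G_1,\dots,G_k$ be standard symmetric $q\times q$ matrices, and let $B\in\mathbb R^{q\times r}$ have standard normal entries, all independent. Define
$$T_j=\max_\beta\Big\{\sum_{i=1}^k\|\beta^TG_i\beta\|_F^2+\|\beta^TB\|_F^2\Big\},\tag{2}$$
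where $\beta\in\mathbb R^{q\times j}$ is semi-orthogonal.

**Theorem 1.** *Under Condition A, the data and $(G_1,\dots,G_k,B)$ can be defined on a common probability space so that $\max_{1\le j\le q}|\Lambda_j-T_j|/(qj)\to0$ in probability.*

The $G_i$ represent chance differences between the covariance matrices of $V$. The matrix $B$ represents chance differences in its means and in its covariances with $U$.

### 3.2 One direction

**Proposition 2.** *For all $q$, $k$, $r$ and $t>0$,*
$$\Pr\{\sqrt{T_1}>\sqrt{2q}+\sqrt{k+r}+t\}\le e^{-t^2/2}.$$
*As $q\to\infty$ with $k$ and $r$ fixed, $T_1/\nu_1\to2$ in probability.*

The term in $B$ alone would give a gain of about $q$, half of AIC's charge. Allowing unequal covariance matrices doubles the gain and places AIC on the boundary.

### 3.3 Many directions

For fixed $j$, the free probability results cited in Section 1 give the value $2qj\{1+o(1)\}$ to the first term of (2), maximized alone. For $j$ proportional to $q$, one might expect less per direction, because the best directions have been used up. With three or more matrices the opposite occurs.

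**Theorem 2.** *There is an absolute constant $\delta_0>0$ with the following property. For every $k\ge3$ there is a $\delta\in[\delta_0,1]$ such that, with $j=2\lfloor\delta q/(2k)\rfloor$,*
$$\Pr\{T_j\ge2(1+\delta)qj\}\to1\qquad\text{as }q\to\infty .$$

For this $j$ we have $\nu_j/(qj)\to1+\delta/2-\delta/k$, so the gain exceeds $2\nu_j$ by a multiple of $q^2$.

The idea of the proof is as follows. There are many nearly optimal $\beta$ with $\beta^TG_i\beta\approx\sqrt{2q}\,A_i$, where $\sum A_i^2=I$. Replacing $A_i$ by $A_i+\phi C_i$ and readjusting $\beta$ costs almost nothing to second order in $\phi$, provided $\sum A_iC_i=0$. That is $j^2$ linear constraints on about $kj^2/2$ unknowns. When $k\ge3$, a positive fraction of the noise in $\beta^TG_i\beta$ can therefore be fitted at almost no cost.

The next proposition bounds the effect, and shows that it is absent for $k=1$.

**Proposition 3.** *Let $q\to\infty$ with $k$ and $r$ fixed.*

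*(i) W.h.p., $T_j\le\frac34kj(j+1)+121qj$ for all $j$.*

*(ii) If $k=1$, so that $r=1$, then w.h.p. $T_j\le j(\|G_1\|^2+2q^{1/4})$ for all $j$, and $T_j<2\nu_j$ for all $j>q^{1/4}$.*

## 4 Choice of $d$

For a constant multiplier $\kappa>0$, let $IC_\kappa(d_0)=-2\hat L_{d_0}+\kappa g(d_0)$, and let $\hat d_\kappa$ minimize it over $\{0,\dots,p\}$. AIC is the case $\kappa=2$.

### 4.1 Minimizing the criterion

**Theorem 3.** *There are absolute positive constants $c_1$, $c_2$, $\epsilon_0$ and $\kappa^*$ such that the following hold under Condition A with $p\to\infty$.*

*(i) If $h\ge4$ and $2\le\kappa\le2+\epsilon_0$, then $\Pr(c_1p/h\le\hat d_\kappa\le c_2p/h)\to1$.*

*(ii) If $\kappa\ge\kappa^*$, or if $h=2$ and $\kappa>2$, then $\Pr(\hat d_\kappa=d)\to1$.*

In case (i) the selected model carries order $p^2/h$ unnecessary parameters, whereas the true reduction needs only order $p$.

For two or three populations we study AIC on a finer scale, letting $n\to\infty$ before $p$. Let $F_1$ be the distribution function of the Tracy–Widom (1996) law for real symmetric matrices, so that $F_1(0)\approx0.83$.

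**Theorem 4.** *Under Condition A with $p$ fixed, the limit $P_p=\lim_n\Pr(\hat d_2=d)$ exists. If $h\ge3$, then $P_p\to0$ as $p\to\infty$. If $h=2$, every limit point of $P_p$ lies in $[2F_1(0)-1,\,F_1(0)]$.*

In this regime AIC is right at least about two times in three with two populations, and almost never with three or more.

### 4.2 Stopping early

Let $\check d_\kappa$ be the smallest $d_0$ with $IC_\kappa(d_0+1)\ge IC_\kappa(d_0)$. For $0<a<1$, let $\bar d_a$ be the smallest $d_0$ with
$$\{2(\hat L_{d_0+1}-\hat L_{d_0})\}^{1/2}\le\sqrt{2(p-d_0)}+\sqrt{2(h-1)+(h-2)d_0}+\sqrt{2\log(1/a)} .$$
Either estimator is set to $p$ if there is no such $d_0$.

**Theorem 5.** *Assume Condition A.*

*(i) If $p\to\infty$, then $\Pr(\check d_\kappa=d)$ tends to 1 for $\kappa>2$ and to 0 for $\kappa<2$.*

*(ii) If $p$ is fixed, then $\liminf\Pr(\bar d_a=d)\ge1-a$.*

Thus, for $h\ge4$ and $2<\kappa\le2+\epsilon_0$, the criterion w.h.p. has its first local minimum at the true dimension and its global minimum at a dimension of order $p/h$.

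## 5 Discussion

A penalty that suffices against one superfluous LAD direction need not suffice against many. In the terminology of Birgé and Massart (2007), the minimal multiplier for a global search is 2 when $h=2$. For $h\ge4$ it lies in $[2+\epsilon_0,\kappa^*]$. For a stepwise search it is 2 for every $h$.

The proofs use $U$ only through its first two sample moments and their limits. The results therefore also cover a sliced response with marginally normal predictors, provided the remaining parts of Condition A hold and SAVE is exhaustive for the sliced response.

Several things are not settled. Our constants are far from sharp, and the theorems do not say how large $p$ must be for the effect to matter in practice. For $h=3$ we show that AIC overfits, but not by how much. Finally, the results concern global maxima of the likelihood, and a local optimizer may return smaller gains.

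## A Appendix: Proofs and Justifications

We use standard facts on Gaussian concentration, nets, and the Sudakov–Fernique and Hanson–Wright inequalities (Vershynin, 2018). We also use the usual bounds on extreme singular values of Gaussian matrices (Davidson and Szarek, 2001).

### A.1 Proof of Proposition 1

Let $\mu$ and $\Sigma$ be the mean and covariance matrix of the mixture with weights $f_y$. Then $\mathcal K(\mathcal S)/2$ is the weighted average of the Kullback–Leibler divergences of the law of $P_{\mathcal S}X$ under $N(\mu_y,\Delta_y)$ from its law under $N(\mu,\Sigma)$.

By the chain rule, $\mathcal K(\mathcal S)\le\mathcal K(\mathcal S')$ for $\mathcal S\subseteq\mathcal S'$. Equality holds exactly when the conditional law of $P_{\mathcal S'}X$ given $P_{\mathcal S}X$ is the same under all $h+1$ distributions. For $\mathcal S'=\mathbb R^p$, equality holds at $\mathcal S=\mathcal S_{Y|X}$, and it forces $\mathcal S\supseteq\mathcal S_{Y|X}$. If equality holds for every enlargement of $\mathcal S$ by one vector, then it holds for $\mathbb R^p$ by the Cramér–Wold device. So every subspace of dimension below $d$ can be strictly improved by adding one vector.

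A rotation of $V$ preserves $\mathcal K$ and $\mathcal S_{Y|X}$. It can move any subspace of dimension at most $d$ into the first $\min(p,2d)$ coordinates. Uniformity in $p$ follows by compactness. $\square$

### A.2 Proof of Theorem 1

Let $\epsilon=\sqrt{q/n}$. Bounds on matrices are in spectral norm, and all $O_P$ terms are uniform in $j$ and $\beta$.

*Standardization.* Let $\mathbf U$ and $\mathbf V_0$ be the data matrices, with $\mathbf U$ centered and scaled so that $\mathbf U^T\mathbf U=nI$. Let $\mathcal W_0=\mathrm{span}(1,\mathbf U)\subset\mathbb R^n$. Let $\mathcal W$ be spanned by the restrictions of these columns to the individual slices, so that $\dim\mathcal W=h(d+1)$. Replace $\mathbf V_0$ by $\mathbf V=Q_{\mathcal W_0}\mathbf V_0S^{-1/2}$, where $S=\mathbf V_0^TQ_{\mathcal W_0}\mathbf V_0/n$. Then $\tilde\Sigma=I$. Write $m_y$ for the slice means of $\mathbf V$, and
$$\tilde\Delta_y=\begin{pmatrix}\Omega_y&F_y^T\\F_y&I+E_y\end{pmatrix}.$$

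Given $\mathbf U$, the within-slice residual sums of squares $\Psi_y$ of $\mathbf V_0$ are independent Wishart matrices on $n_y-d-1$ degrees of freedom. They are independent of $P_{\mathcal W}\mathbf V_0$, whose norm is $O_P(\sqrt q)$. With $N_y=\Psi_y/n_y-I$, it follows that $N_y$, $S-I$, $F_y$ and $m_y$ are $O_P(\epsilon)$, and that
$$E_y=N_y-\sum_z(n_z/n)N_z+O_P(\epsilon^2).\tag{3}$$

*Expansion in dimension $d$.* Let $\mathbf s$ be the $n\times d$ matrix whose row for an observation in slice $y$ is $\Omega_y^{-1}(U-\bar U_y)-U$. Its columns lie in $\mathcal W$ and are orthogonal to $\mathcal W_0$. Also
$$\mathbf V^T\mathbf s=\sum n_yF_y\Omega_y^{-1},\qquad \mathbf s^T\mathbf s=\sum n_y\Omega_y^{-1}-nI.$$
The limit of $\mathbf s^T\mathbf s/n$ is positive definite. Indeed, a null vector $b$ would satisfy $\mathrm{var}(U|y)b=b$ and $b^T\mathrm E(U|y)=0$ for all $y$, with $U$ standardized. Then $b^TU$ could be removed from the reduction, contrary to the definition of $d$.

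For $\alpha_\Theta=(I_d,\Theta^T)^T$ with $\Theta\in\mathbb R^{q\times d}$ small, Taylor expansion gives
$$\mathcal G(\alpha_\Theta)-\mathcal G(\alpha_0)=-2\,\mathrm{tr}(\mathbf s^T\mathbf V\Theta)-\|\mathbf s\Theta^T\|_F^2+nO_P(\epsilon\|\Theta\|^2+\|\Theta\|^4).\tag{4}$$
By Proposition 1 and (4), any $d$-dimensional $\alpha$ with $\mathcal G(\alpha)\ge\mathcal G(\alpha_0)-O_P(n\epsilon^2)$ has the span of some $\alpha_\Theta$ with $\Theta=O_P(\epsilon)$. The maximum of the two leading terms of (4) is $\|P_{\mathbf s}\mathbf V\|_F^2$. Subject to $\beta^T\Theta=0$ it is $\|P_{\mathbf s}\mathbf V\|_F^2-\|P_{\mathbf s}\mathbf V\beta\|_F^2$. Both maxima are attained at points that are $O_P(\epsilon)$.

*Expansion in dimension $d+j$.* A subspace of dimension $d+j$ meets $\{0\}\times\mathbb R^q$ in dimension at least $j$. It thus has an orthonormal basis $(\alpha,\bar\beta)$, with $\alpha\in\mathbb R^{p\times d}$ and $\bar\beta=(0,\beta^T)^T$. Put $e_y=\bar\beta^T\tilde\Delta_y\alpha=\beta^T(F_y,E_y)\alpha=O_P(\epsilon)$. Taking Schur complements,
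$$\mathcal G(\alpha,\bar\beta)=\mathcal G(\alpha)+\mathcal G(\bar\beta)+\sum n_y\mathrm{tr}\{(\alpha^T\tilde\Delta_y\alpha)^{-1}e_y^Te_y\}+O_P(n\epsilon^3).$$
The sum is $O_P(n\epsilon^2)$. Comparison with $\alpha_0$ shows that, for each $\beta$, the best $\alpha$ corresponds to some $\Theta=O_P(\epsilon)$ with $\beta^T\Theta=0$. For such $\Theta$ the sum equals
$$\sum n_y\mathrm{tr}(\Omega_y^{-1}F_y^T\beta\beta^TF_y)+O_P(n\epsilon^3).$$
Since $\sum n_y(E_y+m_ym_y^T)=0$,
$$\mathcal G(\bar\beta)=\sum n_y\|\beta^Tm_y\|^2+\tfrac12\sum n_y\|\beta^TE_y\beta\|_F^2+O_P(jn\epsilon^3).$$
The terms in $m_y$ and $F_y$ add up to $\|P_{\mathcal W}\mathbf V\beta\|_F^2$.

Let $\mathbf R$ be an orthonormal basis of the orthogonal complement of $\mathcal W_0+\mathrm{span}(\mathbf s)$ in $\mathcal W$. It has $r$ columns. The matrix $B=\mathbf V_0^T\mathbf R$ is standard normal and independent of the $\Psi_y$. As $n\epsilon^3=q\epsilon$, we obtain
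$$\Lambda_j=\max_\beta\Big\{\tfrac12\sum n_y\|\beta^TE_y\beta\|_F^2+\|\beta^TB\|_F^2\Big\}+O_P(jq\epsilon).\tag{5}$$

*Coupling.* Each $(n_y/2)^{1/2}N_y$ can be coupled with a standard symmetric $G_y'$ so that the difference is $o_P(\sqrt q)$, independently over $y$.

For fixed $q$ this follows from the central limit theorem. For $q\to\infty$ both matrices are orthogonally invariant, so we give them the same Haar eigenvectors. After multiplication by $(2/q)^{1/2}$, both spectral distributions converge to $\mu_{sc}$ (Bai and Yin, 1988), and both norms are at most $2+o_P(1)$. The ordered eigenvalues are therefore uniformly close.

Substitute this and (3) in (5). The first term becomes the squared norm of the projection of $(\beta^TG_y'\beta)_y$ orthogonal to the unit vector $(\sqrt{n_y/n})_y$. Choosing an orthonormal basis of that complement produces $G_1,\dots,G_k$. The total error is $o_P(qj)$. $\square$

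### A.3 Proof of Proposition 2

The variable $\sqrt{T_1}$ is the maximum of the unit variance process $\sum a_ib^TG_ib+b^TBz$ over unit vectors $b$ and $(a,z)$. Compare it with $\sqrt2\,g_1^Tb+g_2^T(a,z)$, where $g_1$ and $g_2$ are independent standard normal vectors. With $\rho=b^Tb'$, the squared increment of the second process exceeds that of the first by
$$2(1-\rho)\{2-(1+\rho)a^Ta'-z^Tz'\}\ge0 .$$
So $\mathrm E\sqrt{T_1}\le\sqrt{2q}+\sqrt{k+r}$ by the Sudakov–Fernique inequality, and concentration gives the tail bound. The limit follows because $T_1\ge\|G_1\|^2=\{2+o_P(1)\}q$ and $\nu_1/q\to1$. $\square$

### A.4 Proof of Theorem 2

Write $\delta=\sigma^2$, $\tau=\sigma^2/k=\lim j/q$ and $H_i=(2/q)^{1/2}G_i$. For matrices with $j$ columns, put $\langle\xi,\zeta\rangle=j^{-1}\mathrm{tr}(\xi^T\zeta)$ and $|\xi|=\langle\xi,\xi\rangle^{1/2}$. For $k$-tuples of matrices, sum the inner products over the components.

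A *tuple* $C=(C_1,\dots,C_k)$ will always consist of symmetric $j\times j$ matrices. It defines the self-adjoint operator $\mathcal H_C\xi=\sum H_i\xi C_i$ on $\mathbb R^{q\times j}$. Let
$$\Phi=j^{-1}\max_\beta\sum\|\beta^TH_i\beta\|_F^2.$$
Since $T_j\ge qj\Phi/2$, we must show that $\Phi\ge4(1+\sigma^2)$ w.h.p.

#### A deterministic inequality

Take $\xi,\zeta\in\mathbb R^{q\times j}$ and tuples $A$ and $C$ with $\sum A_i^2=I$. Set
$$\mathcal H=\mathcal H_A,\qquad v=\mathcal H_C\xi,\qquad R=\sum A_iC_i,\qquad\Gamma_i=(\xi^TH_i\xi-2A_i)/\sigma,$$
$$D=|C|^2-2\langle\zeta,v\rangle+\langle\zeta,(2-\mathcal H)\zeta\rangle .$$

**Lemma 1.** *For each $K\ge1$ there is an integer $M$, and for each further constant $K'$ there is a $\sigma_0\in(0,1)$, such that $\Phi\ge4(1+\sigma^2)$ whenever $\sigma\le\sigma_0$ and*

*(a) $|\xi^T\xi-I|\le K\sigma$ and $|(2-\mathcal H)\xi|\le\sigma^2$;*

*(b) $\langle C,\Gamma\rangle\ge1/4$;*

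*(c) $|R|^2$, $|\xi^T\zeta|^2$ and $D$ are at most $K/M$;*

*(d) $\|\sum C_i^2\|$, $\|\zeta\|$ and $|\langle\zeta,\mathcal H_C\zeta\rangle|$ are at most $K'$.*

*Neither $M$ nor $\sigma_0$ depends on $k$, $q$ or $j$.*

*Proof.* Put $\phi=\sqrt M\sigma$, $\psi=\xi+\phi\zeta$, $A'=A+\phi C$, $E=\psi^T\psi-I$ and $N=\sum A_i'^2$. Let $P$ be a rank $j$ orthogonal projection with $P\psi=\psi$. Expand $\|PH_iP-2\psi A_i'\psi^T\|_F^2\ge0$, and use $\mathrm{tr}(aSaS)\le\mathrm{tr}(a^2S^2)$ for symmetric $a$ and $S$. This gives
$$\Phi/4\ge\langle\psi,\mathcal H_{A'}\psi\rangle-\langle N,(I+E)^2\rangle .$$
Now use
$$|\psi|^2=1+\langle I,E\rangle,\qquad\langle N,I\rangle=1+2\phi\langle A,C\rangle+\phi^2|C|^2,\qquad\langle\xi,v\rangle=2\langle A,C\rangle+\sigma\langle C,\Gamma\rangle .$$
The right side then equals
$$1+\phi\sigma\langle C,\Gamma\rangle-\phi^2D+\phi^3\langle\zeta,\mathcal H_C\zeta\rangle-\langle\xi+2\phi\zeta,(2-\mathcal H)\xi\rangle-2\langle N-I,E\rangle-\langle N,E^2\rangle .$$
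If $\sigma$ is small in terms of $K$, $M$ and $K'$, the hypotheses give
$$|E|\le4K\sigma,\quad|N-I|\le3K\sigma,\quad\|N\|\le2,\quad|\xi+2\phi\zeta|\le2,\quad\phi^3K'\le\sigma^2 .$$
Hence $\Phi/4\ge1+\sigma^2(\sqrt M/4-60K^2)$. Choose $M$ with $\sqrt M/4\ge60K^2+1$. $\square$

Let $u_l$ be the orthonormal polynomials of $\mu_{sc}$. They satisfy $xu_l=u_{l+1}+u_{l-1}$ and $\max_{[-2,2]}|u_l|=u_l(2)=l+1$. Define
$$\pi=\sum_{l=0}^M(1-l/M)u_l,\qquad\omega=2\pi-(2-x)\pi^2 .$$
The recursion gives $\int(2-x)\pi^2d\mu_{sc}=1+1/M$, so
$$\int\omega\,d\mu_{sc}=1-1/M.\tag{6}$$

We verify the hypotheses of Lemma 1 in two ways. The first works for all $k\ge k_0$ with a single $\sigma$. The second works for each $k\ge3$ with $\sigma$ depending on $k$. Using the second for the finitely many $k<k_0$ yields the absolute constant $\delta_0$.

#### Large $k$

Take $K=2$ and $A=(I,0,\dots,0)$. Let $\xi$ hold the $j$ leading orthonormal eigenvectors of $H_1$, and put $Q=I-\xi\xi^T$. Set $C_1=0$, $C_i=\Gamma_i$ for $i\ge2$, and $\zeta=\pi(H_1)Qv$. Then $\xi^T\xi=I$, $R=0$ and $\xi^T\zeta=0$.

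Given $H_1$, the blocks $\xi^TH_i\xi$, $QH_i\xi$ and $QH_iQ$ for $i\ge2$ are independent Gaussian matrices. Hence, in probability, $\langle C,\Gamma\rangle=|C|^2\to1-1/k$, and $\|C_i\|\to2/\sqrt k$ for $i\ge2$. Given $H_1$ and $C$, the matrix $Qv$ is distributed as $QZ(\sum C_i^2)^{1/2}$, where $Z\in\mathbb R^{q\times j}$ has independent $N(0,1/q)$ entries. Since $\zeta$ and $C$ are independent of the blocks $QH_iQ$, we also have $\langle\zeta,\mathcal H_C\zeta\rangle\to0$. Thus (b) and (d) hold w.h.p., with $K'$ depending only on $M$. Fix $\sigma=\sigma_0$.

Let $x_\tau$ be the upper $\tau$-quantile of $\mu_{sc}$. Then $|(2-\mathcal H)\xi|\le2-x_\tau+o_P(1)$ and
$$D=|C|^2-\langle Qv,\omega(H_1)Qv\rangle\to(1-1/k)\Big\{1-\int_{-2}^{x_\tau}\omega\,d\mu_{sc}\Big\}.$$
As $k\to\infty$ we have $x_\tau\to2$. By (6), conditions (a) and (c) hold w.h.p. for every $k$ beyond an absolute constant $k_0$.

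#### Each $k\ge3$

In this part constants may depend on $k$. The starting matrix $\xi$ is a matrix analogue of the approximate Gaussian waves on trees of Csóka et al. (2015). The use of nearly flat directions resembles that in Subag (2021).

*Step 1: Wick polynomials.* For a word $w=w_1\cdots w_l$ in $\{1,\dots,k\}$, write $|w|=l$. Let $\bar w$ be its reversal, and let $w^-$ be $w$ without its first letter. Define $W_\emptyset=I$ and
$$H_iW_w=W_{iw}+1\{w_1=i\}W_{w^-},\tag{7}$$
where the last term is absent for the empty word. Then $W_w^T=W_{\bar w}$, so the mirror image of (7) also holds.

Evaluated at free semicircular variables, these polynomials are orthonormal. A combination of those of length $l$ has norm at most $l+1$ times the Euclidean norm of its coefficients (Bożejko's inequality; see Biane and Speicher, 1998). Normalized traces and norms of polynomials in the $H_i$ converge almost surely to their free values (Schultz, 2005). Hence, uniformly in the coefficients,
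$$q^{-1}\mathrm{tr}(W_w^TW_{w'})\to1\{w=w'\},\qquad\Big\|\sum_{|w|=l}c_wW_w\Big\|\le\{l+1+o(1)\}\Big(\sum c_w^2\Big)^{1/2}.\tag{8}$$

*Step 2: the tuple $A$.* Let $O_i$ be Haar orthogonal matrices of order $j/2$, independent of each other and of the $H_i$. Put
$$A_i=k^{-1/2}\begin{pmatrix}0&O_i\\O_i^T&0\end{pmatrix},\qquad A_w=A_{w_1}\cdots A_{w_l}.$$
Then $\sum A_i^2=I$. Let $\rho=2\sqrt{k-1}/k$, which is less than 1 because $k\ge3$. We claim that, for each $l$,
$$\sup_{\|x\|=1}\sum_{|w|=l}(x^TA_wx)^2\le\rho^l+o(1).\tag{9}$$

The left side is at most $\sup_{\|c\|=1}\|\sum c_wA_w\|^2$. By Collins and Male (2014, Theorem 1.5 and Corollary 2.3), this converges almost surely to the same expression for operators $\hat A_i$, in which the $O_i$ are replaced by the generators of a free group in its regular representation. For real unit vectors $x$ and $x'$,
$$\Big(x^T\sum c_w\hat A_wx'\Big)^2\le\sum_w(x^T\hat A_wx')^2\le\Big\|\sum_i\hat A_i\otimes\hat A_i\Big\|^l .$$
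The operators $k^{1/2}\hat A_i$ are involutive permutations of the basis, and no nonempty reduced word in them has a fixed point. So $\sum\hat A_i\otimes\hat A_i$ is the transition operator of simple random walk on a disjoint union of $k$-regular trees. Its norm is $\rho$ (Kesten, 1959), which proves (9).

Induction from (7) and $\sum A_i^2=I$, followed by the mirror image of (7), gives for any $\xi$ and $C$
$$u_l(\mathcal H)\xi=\sum_{|w|=l}W_w\xi A_w^T,\tag{10}$$
$$u_l(\mathcal H)\mathcal H_C\xi=\sum_{|w|=l}\sum_iW_{wi}\,\xi\,C_iA_w^T+\sum_{|w|=l-1}W_w\,\xi\,R^TA_w^T.\tag{11}$$

*Step 3: the matrix $\xi$.* Choose a polynomial $f$ with
$$\int f^2d\mu_{sc}=1,\qquad\int(2-x)^2f^2d\mu_{sc}<\sigma^4 .$$
Write $f^2=\sum\gamma_lu_l$. Then $\gamma_0=1$, $|\gamma_l|\le l+1$, and $|\gamma_l-(l+1)|\le\sigma^2\max_{[-2,2]}|u_l'|$.

Let $\xi=f(\mathcal H)Z$, where $Z$ has independent $N(0,1/q)$ entries and is independent of $H$ and $A$. We condition on $H$ and $A$ from now on. By (10), $\xi$ is Gaussian with covariance $q^{-1}\sum_w\gamma_{|w|}W_w\otimes A_w$. By (8) and (10), the normalized trace of $u_l(\mathcal H)$ tends to zero for $l\ge1$. Hence $|(2-\mathcal H)\xi|^2$ converges in probability to $\int(2-x)^2f^2d\mu_{sc}$. Also, by (8),
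$$\mathrm E(\xi^TW_w\xi)=\gamma_{|w|}A_w+o(1).$$

For a unit vector $x$, the vector $\xi x$ has covariance $q^{-1}\sum_w\gamma_{|w|}(x^TA_wx)W_w$. By (8) and (9), for large $q$ its norm is at most $K_*/q$ for all $x$, where
$$K_*=1+\sum_{l\ge0}(l+1)^2\rho^{l/2}<\infty .$$
This constant does not depend on $f$ or $\sigma$.

By the Hanson–Wright inequality, for unit $x$ and $x'$, the form $(\xi x)^TW_w\xi x'$ lies within an absolute multiple of $K_*\|W_w\|(\sqrt{t/q}+t/q)$ of its mean, except with probability $2e^{-t}$. Take $t=5j$ and a union bound over two $1/4$-nets, each of size at most $9^j$. We find that, for each fixed word, w.h.p.
$$\|\xi^TW_w\xi-(|w|+1)A_w\|\le K_w\sigma,\tag{12}$$
where $K_w$ depends only on $k$ and $w$. In particular (a) holds, and $\|\xi\|$ and the $\|\Gamma_i\|$ are bounded by constants free of $f$ and $\sigma$.

*Step 4: noise in the flat directions.* Let $\mathcal TC=\sum A_iC_i$, and let $\Pi$ be the orthogonal projection of the space of tuples onto $\ker\mathcal T$. This kernel has dimension at least $(k-2)j^2/2$. For $C\in\ker\mathcal T$ with $|C|=1$, the variance of $\sigma\langle C,\Gamma\rangle$ over $Z$ is
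$$2(qj)^{-2}\,\mathrm{tr}\{(f^2(\mathcal H)\mathcal H_C)^2\}.$$
By (11) with $R=0$, this equals
$$\frac2{qj}\sum_{w,i,w',i'}\gamma_{|w|}\gamma_{|w'|}\;q^{-1}\mathrm{tr}(W_{wi}W_{w'i'})\;j^{-1}\mathrm{tr}(A_wC_iA_{w'}C_{i'}).$$
The last factor is at most 1 in absolute value. By (8), up to an error $o(1)$ that is uniform in $C$, only terms with $w'i'=\overline{wi}$ contribute to the sum.

If $w$ is nonempty, then $w'$ begins with $i$, and summation over $i$ produces the factor $\sum C_iA_i=0$. The terms with $w$ empty give $|C|^2=1$. The variance is therefore $\{2+o(1)\}/(qj)$. Summing over an orthonormal basis of the kernel,
$$\mathrm E|\Pi\Gamma|^2\ge(k-2)/k+o(1)\ge1/3+o(1).$$

For fixed $f$ and $\sigma$, $|\Gamma|$ is at most a constant times $1+\|Z\|^2$, so its fourth moment is bounded. Events of vanishing probability thus contribute $o(1)$ to the last expectation. For large $q$ we can therefore fix a value of $Z$ for which (a) holds, (12) holds for any prescribed finite set of words, and $|\Pi\Gamma|^2\ge1/4$.

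*Step 5: the tuple $C$ and the matrix $\zeta$.* The map $\mathcal T$ is a contraction for $|\cdot|$, because $\sum A_i^2=I$. Its adjoint is $(\mathcal T^*S)_i=(A_iS+S^TA_i)/2$. For an integer $m$, put
$$C=(I-\mathcal T^*\mathcal T)^m\Gamma,\qquad\zeta=\pi(\mathcal H)v .$$
The spectral theorem gives
$$\langle C,\Gamma\rangle\ge|\Pi\Gamma|^2\ge1/4,\qquad|C|\le|\Gamma|,\qquad|R|\le|\Gamma|/\sqrt m .$$
So (b) holds. The formulas for $\mathcal T$ and $\mathcal T^*$ bound each $\|C_i\|$ in terms of $k$ and $m$. With (11), this gives (d), with $K'$ depending only on $k$, $M$ and $m$.

In the next displays, $O(\cdot)$ refers to $|\cdot|$, and its constants depend only on $k$ and $l$. By (11) and (12),
$$\xi^Tu_l(\mathcal H)v=(l+2)\sum_{|w|=l}A_wRA_w^T+O(|R|+\sigma)=O(|R|+\sigma).$$
Similarly,
$$\langle v,u_l(\mathcal H)v\rangle=j^{-1}\sum_{|w|=l}\sum_{i,i'}\mathrm{tr}\{C_{i'}(\xi^TH_{i'}W_{wi}\xi)C_iA_w^T\}+O(|R|).$$
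By (7) and (12), the matrix in parentheses is within a multiple of $\sigma$, in spectral norm, of
$$(l+3)A_{i'}A_wA_i+(l+1)\,1\{i'=(wi)_1\}\,A_{(wi)^-}.$$
When $l\ge1$ both terms end in $A_i$, and summation over $i$ produces the factor $R$. When $l=0$ this is true of the first term, while the second contributes $|C|^2$. Hence
$$\langle v,u_l(\mathcal H)v\rangle=1\{l=0\}|C|^2+O(|R|+\sigma).$$
Expand $\pi$ and $\omega$ in the $u_l$ and use (6). With constants now depending on $k$ and $M$,
$$|\xi^T\zeta|=O(|R|+\sigma),\qquad D=|C|^2-\langle v,\omega(\mathcal H)v\rangle=|C|^2/M+O(|R|+\sigma).$$

It remains to fix the order of the choices.

1. Take $K$ larger than $K_\emptyset$ and than one plus the bound on $|\Gamma|^2$ from (12). It depends only on $k$.
2. Take $M$ from Lemma 1.
3. Take $m$ so large that (c) holds for all sufficiently small $\sigma$. This determines $K'$.
4. Take such a $\sigma\le\sigma_0$, then choose $f$, and let $q\to\infty$.

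Lemma 1 gives $\Phi\ge4(1+\sigma^2)$ w.h.p. This event involves only the $H_i$, so the auxiliary matrices $A$ and $Z$ may be discarded. $\square$

### A.5 Proof of Proposition 3

(i) Put $m=kj(j+1)/2$, and consider the bilinear map
$$b(\xi,\zeta)=\big(\tfrac12(\xi^TG_i\zeta+\zeta^TG_i\xi)\big)_{i\le k}.$$
For $\|\xi\|,\|\zeta\|\le1$, this is an $m$-dimensional centered normal vector with covariance at most $I$. Its Euclidean norm exceeds $\sqrt m+4\sqrt{qj}$ with probability at most $e^{-8qj}$.

The spectral unit ball has a $1/20$-net of size at most $41^{qj}$, and $2\log41<7.5$. By a union bound and bilinearity, w.h.p. for all $j$ the supremum of this norm is at most $\frac{10}9(\sqrt m+4\sqrt{qj})$. The square of this bound is at most $\frac32m+119qj$. Finally, $\|\beta^TB\|_F^2\le j\|B\|^2\le2qj$ w.h.p.

(ii) Write $G=G_1$, $H=(2/q)^{1/2}G$ and $\lambda=\|H\|$. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $G^2$. We use eigenvalue rigidity (Erdős, Yau and Yin, 2012): w.h.p., every ordered eigenvalue of $H$ is within $q^{-2/3+1/24}$ of the corresponding quantile of $\mu_{sc}$.

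Let $z=\lambda+q^{-3/4}$. The largest $q^{1/8}$ eigenvalues contribute at most $q^{7/8}$ to $\mathrm{tr}(z-H)^{-1}$. By rigidity and $\int(2-x)^{-1}d\mu_{sc}=1$, the others contribute at most $\{1+o(1)\}q$. Given $H$, the variance of $B^T(z-H)^{-1}B$ is at most $2q^{3/4}\mathrm{tr}(z-H)^{-1}$. So w.h.p. this form is at most $1.1q$, and the same holds with $-H$ in place of $H$. Also $\|B\|^2\le1.1q$ w.h.p.

For a unit vector $b$ and $x=|b^THb|$, the Cauchy–Schwarz inequality now gives $(b^TB)^2\le1.1q(z-x)$. Use this if $x\ge\lambda/2$, and use $(b^TB)^2\le1.1q$ otherwise. Since $\lambda\to2$, in both cases
$$(b^TB)^2\le\tfrac38q(\lambda^2-x^2)+2q^{1/4}.$$
Choose the columns of $\beta$ to diagonalize $\beta^TG\beta$, sum over them, and use $\|\beta^TG\beta\|_F^2\le\sum_{i\le j}\ell_i$. We get
$$T_j\le\tfrac34j\ell_1+\tfrac14\sum_{i\le j}\ell_i+2jq^{1/4}.\tag{13}$$
This proves the first assertion.

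Let $\chi(t)$ be the upper $t$-quantile of $|x|/2$ under $\mu_{sc}$. The density of $|x|/2$ is decreasing, so $\chi(t)<1-t$ on $(0,1)$. Near zero, $1-\chi(t)$ is of order $t^{2/3}$. Hence, for some $c>0$,
$$\int_0^t\chi^2\le t-t^2/2-ct^{5/3}\qquad(0\le t\le1).$$
Rigidity then gives $\ell_1\le2q+O(q^{3/8})$ and
$$\sum_{i\le j}\ell_i\le2qj-j^2-cq^{1/3}j^{5/3}\qquad(j>q^{1/4}).$$
Here $2\nu_j>2qj-j^2$. For $q^{1/4}<j\le q^{1/2}$, the second assertion follows from (13). For $j>q^{1/2}$, it follows from $T_j\le\sum_{i\le j}\ell_i+1.1q$. $\square$

### A.6 Proofs of Theorems 3–5

Since $g(d)=O(p)=o(n)$, (1) shows that w.h.p. none of the estimators falls below $d$.

*Theorem 3.* Put $J_j=\Lambda_j-\kappa\nu_j$ and $J_0=0$, so that $\hat d_\kappa-d$ maximizes $J_j$. By Theorem 1 and Proposition 3(i), w.h.p.
$$\Lambda_j\le\tfrac34kj(j+1)+122qj\qquad\text{for all }j.$$
For $\kappa\ge2$ this gives
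$$J_j\le122qj-kj^2/4.\tag{14}$$
Take $\epsilon_0=\delta_0/3$. For $\kappa\le2+\epsilon_0$ and the $j$ of Theorem 2, w.h.p.
$$J_j\ge qj\{2+2\delta-(2+\epsilon_0)(1+\delta/2)-o(1)\}\ge\delta_0^2q^2/(3k).$$
With (14), the maximizer lies between $\delta_0^2q/(366k)$ and $488q/k$. This proves (i).

Because $\nu_j\ge kj(j+1)/2$ and $\nu_j\ge qj/2$, we also have $\Lambda_j<246\nu_j$ for all $j\ge1$ w.h.p. So $\kappa^*=246$ will do. For $h=2$, Theorem 1 and Proposition 3(ii) give $\max_j\Lambda_j/\nu_j\le2+o_P(1)$. This proves (ii). $\square$

*Theorem 4.* Each $T_j$ is a positive homogeneous function of a normal vector, so it has a continuous distribution. By Theorem 1,
$$P_p=\Pr(T_j<2\nu_j\text{ for all }j\ge1).$$

Let $h=2$. Then $\ell_1=2q+2q^{1/3}\max(z_+,z_-)+o_P(1)$, where $z_\pm=q^{2/3}\{\lambda_{\max}(\pm H)-2\}$ each converge in law to $F_1$. We have $T_1\ge\ell_1$, and $2\nu_j/j=2q+O(q^{1/4})$ for $j\le q^{1/4}$. So Proposition 3(ii) yields
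$$P_p=\Pr(z_+<0,\,z_-<0)+o(1),$$
and the stated bounds follow.

Let $h\ge3$. We use the device that Bao and Cipolloni (2025) applied to the numerical radius of a complex random matrix. Fix distinct angles $\theta_1,\dots,\theta_m\in[0,1/2]$, and put
$$z_a=q^{2/3}\{\lambda_{\max}(H_1\cos\theta_a+H_2\sin\theta_a)-2\}.$$
Then $T_1\ge2q+2q^{1/3}\max_az_a$, while $2\nu_1=2q+O(1)$. So $P_p\le\Pr(\max_az_a\le1)$ for large $p$.

Any two of these matrices are distributed as a stationary matrix Ornstein–Uhlenbeck process at times $0$ and $t$, for some fixed $t\in(0,1)$. Its eigenvalues follow Dyson's Brownian motion. Run a second copy with the same driving noise, started from an independent stationary spectrum. By Bourgade (2022, Theorem 2.8), the two largest eigenvalues at time $t$ differ w.h.p. by at most $q^{-1+\epsilon}/t$, for any $\epsilon>0$. The second copy is independent of the first at time 0.

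The $z_a$ are therefore asymptotically pairwise independent, each with limit law $F_1$. Chebyshev's inequality gives $\limsup P_p\le1/[m\{1-F_1(1)\}]$. Now let $m\to\infty$. $\square$

*Theorem 5.* By (1), w.h.p. neither rule stops before $d$. The first rule stops at $d$ exactly when $\Lambda_1\le\kappa\nu_1$. By Theorem 1 and Proposition 2, $\Lambda_1/\nu_1\to2$ in probability when $p\to\infty$, which proves (i). For (ii), $\Lambda_1$ converges in law to $T_1$, and $k+r=2(h-1)+(h-2)d$. Apply Proposition 2 with $t=\sqrt{2\log(1/a)}$. $\square$
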